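# The minimax exponent for two-phase individualized treatment regimes with competing risks under Hölder and margin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several causes of failure compete, a treatment regime must be judged both on overall survival and on the incidence of the cause that matters most. Zhou, Freeman, McGinigle and Kosorok (2024) proposed a two-phase regime for this purpose and gave a consistency theorem for the bivariate value of its estimate. We determine how fast that value can converge. We assume unconfounded treatment, conditionally independent censoring, positivity, a covariate density on $[0,1]^p$ bounded above and below, $s$-Hölder outcome curves with $0<s\le1$, and a margin condition in both phases. A parameter $\nu\ge0$ measures how smoothly the value responds to shifts of the decision thresholds, and $\nu=0$ adds no assumption. The propensity and the censoring law need no smoothness. When the constant defining this class is large enough, the minimax error is $n^{-\kappa+o(1)}$ for an explicit $\kappa(p,s,\nu)$. For Lipschitz curves, $\kappa=\min\{(1+\nu)/(p+2),\,1/p\}$ if $p\ge4$, while $\kappa$ has infinitely many phases if $p=2$ or $3$. A tree-based estimator that knows $s$ but not $\nu$ attains this exponent up to any prescribed loss. For every $\nu>0$, the minimax value error is polynomially smaller than the minimax fraction of misassigned patients.

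# 1 Introduction

Precision medicine uses a patient's characteristics to choose among treatments. The choice is encoded in an individualized treatment regime (ITR), and a regime is assessed by its value, the mean outcome in a population that follows it. Under competing risks (CR), one outcome is rarely enough. A patient with advanced peripheral artery disease may lose a limb or die, and the operation that best postpones the first event need not be the one that best prevents death.

Motivated by this example, Zhou et al. (2024) introduced a two-phase regime $d_{\rm opt}$. Phase 1 retains the treatments whose restricted mean survival is within a tolerance of the best. Phase 2 selects the retained treatment with the least integrated incidence of a priority cause. The value $\mathbb V$ has one coordinate for each outcome. Their Theorem 1 states that a forest estimator satisfies $\|\mathbb V(\widehat d)-\mathbb V(d_{\rm opt})\|\to0$ in probability. Its hypotheses include Lipschitz survival and censoring curves, and a density that is continuous and bounded at zero for the signed distance to the tolerance threshold (their Assumption 10). No rate is given.

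The usual theory of fast rates does not supply one. For a scalar outcome, a mistake near the decision boundary is cheap. Here the outcomes of the selected treatment jump at the boundary, so such a mistake has a fixed cost. Zhou et al. bound the value error by the fraction of misassigned patients. That bound ignores cancellation between mistakes on opposite sides of the boundary.

We find how much cancellation can be achieved. Under the assumptions listed in the abstract and stated in Sections 3 and 4, the minimax exponent is

$$
\kappa=\min\Big\{\frac1q,\ \frac{1+\nu}{D}\Big\},\qquad D=\sup_{j\in\mathbb N}D_j,\qquad D_j=\Big(1+\frac\nu j\Big)\Big(2+q-\frac qj\Big)+\frac1j,\qquad q=\frac ps. \tag{1}
$$

The best exponent for the misassigned fraction is $s/(2s+p)$, which is smaller than $\kappa$ whenever $\nu>0$. Our estimator is new and is also consistent under the distributional hypotheses of Zhou et al., with the Phase 2 minimizer unique as their proof requires. The rates need two conditions that they do not list: Hölder cumulative incidence and a margin in Phase 2. Their smoothness condition on censoring is not needed.

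Section 2 reviews earlier work. Section 3 gives the framework and the estimator, and Section 4 states the theorems. Section 5 is a discussion. All proofs are in the Supplementary Material.

# 2 Background

We first place the result among known rates and then recall the survival quantities that we use.

## 2.1 Rates for treatment regimes and related functionals

Cho et al. (2023) obtained polynomial regret bounds for survival forests with a scalar criterion. Duke et al. (2024) defined regimes for prioritized outcomes with clinical thresholds and developed inference for the value of a fitted regime. Audibert and Tsybakov (2007), Rigollet and Vert (2009) and Bonvini et al. (2023) studied classification and level sets under margin conditions. With margin exponent one, this theory gives misassignment rates of order $n^{-s/(2s+p)}$ at best.

The closest work on cancellation is that of Chen and Gao (2025) and Chen, Chen and Gao (2025). They estimate integrals over an upper contour set at the rate $n^{-s/(2s+1)}$. They require a sufficiently differentiable regression function with a regular level set, so their results do not cover our class. We must also output a regime that has the target value, in addition to estimating that value.

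Several of our tools are borrowed. Smoothing an indicator with a higher-order kernel follows Horowitz (1992), whose rate corresponds to $D_1$. Expanding a functional about a pilot estimate follows Birgé and Massart (1995) and Nemirovski (2000). Discarding products of fine-scale terms follows Kerkyacharian and Picard (1996) and Robins et al. (2008), and adaptation follows Lepski (1991). The lower bounds use moment matching, as in Lepski et al. (1999) and Cai and Low (2011), and as applied to propensities by Zeng et al. (2024). The order $n^{-1/p}$ is familiar as the bias of matching estimators (Abadie and Imbens, 2006).

## 2.2 Survival and CR quantities

Let $\mu$ be a law for a follow-up time $X$ and a status $J\in\{0,1,2\}$, where $0$ denotes censoring and $1$ the priority cause. Failure times are positive. For $e=1,2$, put

$$
H(t)=\mu(X\ge t),\qquad N_e(t)=\mu(X\le t,J=e),\qquad \Lambda_e(t)=\int_{(0,t]}\frac{dN_e}{H},
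$$

with $0/0=0$, and let $\Lambda=\Lambda_1+\Lambda_2$. For a fixed horizon $\tau$, define

$$
S(t)=\prod_{(0,t]}(1-d\Lambda),\qquad F_e(t)=\int_{(0,t]}S(u-)\,d\Lambda_e(u),\qquad \Phi(\mu)=\Big(\int_0^\tau S,\ \int_0^\tau F_1\Big).
$$

Then $S+F_1+F_2=1$. Under independent censoring and $H(\tau)>0$, these are the true survival and cumulative incidence curves on $[0,\tau)$. At an empirical law they are the Kaplan–Meier and Aalen–Johansen estimators.

# 3 Proposed Methods

## 3.1 Framework and Notation

We observe $n$ independent copies of $(Z,A,X,J)$. The covariate $Z\in[0,1]^p$ has law $P_Z$, and the treatment $A$ takes $K\ge2$ values. Write $S(t\mid a,z)$ and $F_e(t\mid a,z)$ for the conditional survival and cumulative incidence curves, and set

$$
\phi_1(a,z)=\int_0^\tau S(t\mid a,z)\,dt,\qquad \phi_2(a,z)=\int_0^\tau F_1(t\mid a,z)\,dt .
$$

Let $\phi(a,z)\in\mathbb R^2$ be this pair, and let $\phi(z)\in\mathbb R^{2K}$ collect the pairs of all arms. The value of a regime $d$ is $\mathbb V(d)=\mathbb E\,\phi(d(Z),Z)$. We use $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

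Fix a tolerance $\alpha_\phi\in(0,1)$. For $x\in\mathbb R^{2K}$ with pairs $x_a=(x_{1a},x_{2a})$, put $x^*=\max_ax_{1a}$ and

$$
R(x)=\arg\min\{x_{2a}:\ x_{1a}\ge x^*-\alpha_\phi|x^*|\},
$$

with ties broken by the index of the arm. The two-phase regime is $d_{\rm opt}(z)=R(\phi(z))$. The distance to a change of decision is

$$
\Gamma(x)=\inf\{|u|:R(x+u)\ne R(x)\},
$$

which is a 1-Lipschitz function of $x$.

We write $\kappa(\nu)$ for (1) when $p$ and $s$ are fixed. Each $D_j$ is affine in $\nu$, with a slope that is at most its intercept and at most $2+q$. Hence $\kappa(\nu)$ is continuous and nondecreasing. Also $D\ge\lim_jD_j=2+q$ and $D\ge D_1=3+2\nu$, so $\kappa<1/2$.

## 3.2 Proposed Estimators

The first two assumptions identify the value.

**Assumption 1** (Identification). *The stable unit treatment value assumption holds, treatment is ignorable given $Z$, and the censoring time is independent of the failure time and cause given $(A,Z)$.*

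**Assumption 2** (Design). *$Z$ has a density between $1/M$ and $M$ on $[0,1]^p$, and $\Pr(A=a,X\ge\tau\mid Z=z)\ge1/M$ for all $a,z$.*

### 3.2.1 Survival and Cumulative Incidence Trees

We divide the sample into a fixed number of folds of equal size. The tree of level $l$ partitions $[0,1]^p$ into cubes of side $h_l=2^{-l}$. In each cube and arm, it applies $\Phi$ to the empirical law of the first

$$
m_l=\lfloor nh_l^p/\log n\rfloor
$$

patients of a fold. It returns zero if there are fewer. Denote the resulting estimate of $\phi(z)$ by $\widehat\phi_l(z)$.

We use levels $l_-\le l\le l_+$. Here $l_-$ is the first level with $h_l\le n^{-1/(2s+p)}$, and $l_+$ is the last with $nh_l^p\ge\log^3n$. A *pilot* $\widetilde\phi$ is a tree of level $l_-$. Put

$$
r_n=n^{-s/(2s+p)},\qquad \bar r_n=r_n\log^2n .
$$

### 3.2.2 Estimation Procedure

We first estimate $\mathbb V(d_{\rm opt})$. Let $\mathcal K$ be an infinitely differentiable kernel supported in $[-1,1]^{2K}$, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. For $0<b\le1$, define

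$$
g_b(x)=\sum_a x_a\int \mathbf 1\{R(x+bu)=a\}\,\mathcal K(u)\,du\ \in\mathbb R^2 .
$$

---

**Algorithm 1** Estimator of the optimal value

**Input:** $s$, $\nu$ and $0<\epsilon_1<1/D$. Set $b=n^{\epsilon_1-1/D}$ and $k=\lceil1/\epsilon_1\rceil$.

1. Compute a pilot $\widetilde\phi$ from one fold.
2. From further folds $i=1,\dots,k$, compute $\widehat U^{(i)}_{l_-}=\widehat\phi^{(i)}_{l_-}-\widetilde\phi$ and $\widehat U^{(i)}_l=\widehat\phi^{(i)}_l-\widehat\phi^{(i)}_{l-1}$ for $l_-<l\le l_+$.
3. Let $I_j$ be the set of tuples of levels $(l_1,\dots,l_j)$ with $\prod_{i\le j}h_{l_i}^s\ge b^{j+\nu}$.
4. With $\mathbb P'$ the empirical law of $Z$ in one more fold, compute
$$
\mathbb P'\Big[g_b(\widetilde\phi)+\sum_{j=1}^k\frac1{j!}\sum_{I_j}\nabla^jg_b(\widetilde\phi)\big[\widehat U^{(1)}_{l_1},\dots,\widehat U^{(j)}_{l_j}\big]\Big]. \tag{2}
$$

**Output:** the projection $\widehat v_\nu$ of (2) onto $[0,\tau]^2$.

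---

Next we remove the dependence on $\nu$. We then assign the patients whose best treatment is in doubt so that the regime has the estimated value.

---

**Algorithm 2** The calibrated two-phase ITR estimator

**Input:** $s$ and $\epsilon>0$. Set $\epsilon_0=\epsilon/3$.

1. Choose a finite grid $0=\nu_0<\nu_1<\cdots$ such that every $\nu\ge0$ has a grid point $\nu_i\le\nu$ with $\kappa(\nu_i)\ge\kappa(\nu)-\epsilon_0$.
2. For each $\nu_i$, run Algorithm 1 with $(1+\nu_i)\epsilon_1<\epsilon_0$ on $2\lceil1/\epsilon_0\rceil+1$ disjoint groups of folds. Let $\mathcal B_i$ be the set of points of $[0,\tau]^2$ within $n^{-\kappa(\nu_i)+2\epsilon_0}$, in maximum norm, of the coordinatewise median. Choose $\widehat v$ in the last nonempty set among $\mathcal B_0,\ \mathcal B_0\cap\mathcal B_1,\dots$
3. From three new folds, compute $\widetilde\phi$, $\widehat\phi_{l_+}$ and $\mathbb P'$. Put $d_0=R(\widetilde\phi)$ and $\mathcal A(z)=\{R(\widetilde\phi(z)+u):|u|\le\bar r_n\}$.
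4. Consider probability vectors $\theta(z)$ that are constant on the pilot cubes and supported on $\mathcal A(z)$. Choose $\widehat\theta$ to minimize $\|\widehat{\mathbb V}(\theta)-\widehat v\|$, where
$$
\widehat{\mathbb V}(\theta)=\mathbb P'\widehat\phi_{l_+}(d_0(Z),Z)+\mathbb P'\sum_a\theta_a(Z)\{\widetilde\phi(a,Z)-\widetilde\phi(d_0(Z),Z)\}. \tag{3}
$$
5. Independently for each cube of level $l_+$, draw one treatment from $\widehat\theta$.

**Output:** the regime $\widehat d$ that gives each cube its drawn treatment.

---

# 4 Theoretical Properties

The rates require three further assumptions. Assumption 3 concerns only the outcome curves. Assumptions 4 and 5 are quantitative counterparts, covering both phases, of the boundedness and the continuity in Assumption 10 of Zhou et al.

**Assumption 3** (Hölder curves). *$|F_e(t\mid a,z)-F_e(t\mid a,z')|\le M|z-z'|^s$ for $e=1,2$, all $t<\tau$ and all $a,z,z'$.*

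**Assumption 4** (Margin). *$\Pr\{\Gamma(\phi(Z))\le x\}\le Mx$ for all $x>0$.*

**Assumption 5** (Smooth response to shifts). *Let $\mathbb W(u)$ be the value of the regime $z\mapsto R(\phi(z)+u)$. There is a polynomial map $\Pi$ of degree less than $1+\nu$ such that $\|\mathbb W(u)-\Pi(u)\|\le M|u|^{1+\nu}$ for $|u|\le1$.*

Let $B(a,Z)=\phi_1(a,Z)-(1-\alpha_\phi)\max_{a'}\phi_1(a',Z)$. Assumption 4 holds for some $M$ if the variables $B(a,Z)$ and the pairwise differences of $\phi_2$ have bounded densities near zero. It implies Assumption 5 with $\nu=0$, after enlarging $M$.

For $\nu>0$, one sufficient condition for Assumption 5 is that $\phi(Z)$ have a $\nu$-Hölder density on $\mathbb R^{2K}$. The sets $\{R=a\}$ are polyhedral, so $\nabla\mathbb W$ is then a sum of convolutions of compactly supported $\nu$-Hölder functions with locally finite surface measures.

Let $\mathcal P(s,\nu,M)$ be the class of laws satisfying Assumptions 1–5. Constants $C$ may depend on $p,K,\tau,\alpha_\phi,s,\nu,M$ and the tuning constants, but not on $n$ or the law.

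## 4.1 Individualized Treatment Regime Estimator

**Theorem 1** (Consistency and rate). *Fix $s\in(0,1]$ and $\epsilon>0$, and let $\widehat d$ be the output of Algorithm 2.*

*(a) Suppose that Assumptions 1–2 hold, that each map $z\mapsto S(\cdot\mid a,z)$ is continuous in the supremum norm on $[0,\tau)$, and that $\Gamma(\phi(Z))>0$ almost surely. Then $\mathbb E\|\mathbb V(\widehat d)-\mathbb V(d_{\rm opt})\|\to0$.*

*(b) For every $\nu\ge0$ and $M$, uniformly over $\mathcal P(s,\nu,M)$,*

$$
\mathbb E\|\mathbb V(\widehat d)-\mathbb V(d_{\rm opt})\|\le Cn^{-\kappa+\epsilon},\qquad \mathbb E\,P_Z(\widehat d\ne d_{\rm opt})\le Cn^{-s/(2s+p)}\log^2n .
$$

The condition on $\Gamma$ in (a) holds if, almost surely, no $B(a,Z)$ is zero and the Phase 2 minimizer is unique. Thus (a) gives the conclusion of Zhou et al. for the new estimator. The next theorem shows that neither exponent in (b) can be improved.

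**Theorem 2** (Lower bounds). *Let $s\in(0,1]$ and $\nu\ge0$. There is $M_0$ such that, for every $M\ge M_0$, every $\epsilon>0$ and all large $n$,*

$$
\inf_{\widehat d}\sup_{\mathcal P(s,\nu,M)}\mathbb E\|\mathbb V(\widehat d)-\mathbb V(d_{\rm opt})\|\ge n^{-\kappa-\epsilon},\qquad
\inf_{\widehat d}\sup_{\mathcal P(s,\nu,M)}\mathbb E\,P_Z(\widehat d\ne d_{\rm opt})\ge\frac{n^{-s/(2s+p)}}C .
$$

*The infima run over all estimators, including randomized ones.*

The phases of $\kappa$ can be read from the expansion

$$
D_j=2+q+\frac{(2+q)(\nu-\nu^*)}j-\frac{\nu q}{j^2},\qquad \nu^*=\frac{q-1}{q+2}. \tag{4}
$$

- For $\nu\le\nu^*$ we have $D=2+q$, so $\kappa(0)=s/(2s+p)$. For $\nu>0$ we have $D<(1+\nu)(2+q)$, so $\kappa(\nu)>\kappa(0)$.
- If $p\ge4s$, then $2/q\le\nu^*$. By monotonicity, $\kappa=\min\{(1+\nu)s/(2s+p),\,s/p\}$ for all $\nu$.
- If $s<p<4s$, the cap $1/q$ is inactive near $\nu^*$. The maximizing $j$ is finite for $\nu>\nu^*$ and tends to infinity as $\nu\downarrow\nu^*$. Hence there are infinitely many phases.
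- If $p=s=1$, the maximum is at $j=1$, and $\kappa=(1+\nu)/(3+2\nu)$.

## 4.2 Optimal Value Estimator

Theorem 1(b) rests on the following bound.

**Theorem 3.** *Let $s\in(0,1]$, $\nu\ge0$ and $\epsilon_0>(1+\nu)\epsilon_1$. Uniformly over $\mathcal P(s,\nu,M)$, the output of Algorithm 1 satisfies $\mathbb E\|\widehat v_\nu-\mathbb V(d_{\rm opt})\|\le Cn^{-\kappa+\epsilon_0}$.*

# 5 Discussion

Under Assumptions 1–5, Theorems 1 and 2 replace consistency of the two-phase value by its exact minimax exponent. The gain over the misassignment rate comes from balancing mistakes among patients near a decision boundary. Individual patients remain protected. With probability at least $1-Cn^{-2}$, each receives the two-phase choice for an outcome vector within $2\bar r_n$ of their own.

The results have limits. We determine the power of $n$ but not subpolynomial factors. The estimator needs $s$, and ties of positive probability are excluded. We make no claim about the rate of the forests of Zhou et al. Our construction uses many folds and is meant to establish what is attainable; we have not studied it numerically. Practical versions, and sharper rates when the propensity is known or smooth, remain open.

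# References

Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Bonvini, M., Kennedy, E. H. and Keele, L. (2023). Minimax optimal subgroup identification. arXiv:2306.17464.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

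Cho, H., Holloway, S. T., Couper, D. J. and Kosorok, M. R. (2023). Multi-stage optimal dynamic treatment regimes for survival outcomes with dependent censoring. *Biometrika* 110.

Duke, K., Laber, E. B., Davidian, M., Newcomb, M. and Mustanski, B. (2024). Optimal treatment strategies for prioritized outcomes. arXiv:2407.05537.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Nemirovski, A. (2000). *Topics in Non-parametric Statistics*. Lecture Notes in Mathematics 1738.

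Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv preprint.

Zhou, C. W., Freeman, N. L. B., McGinigle, K. L. and Kosorok, M. R. (2024). Optimal individualized treatment regimes for survival data with competing risks. arXiv:2411.08315.

# Supplementary Material

Throughout, $n$ is large, and $x\lesssim y$ means $x\le C(\log n)^Cy$.

# A Properties of the Trees

For two laws of $(X,J)$, let $\|\mu'-\mu\|$ be the largest of $\sup_{t\le\tau}|H'-H|$ and $\sup_{t<\tau}|N_e'-N_e|$, $e=1,2$.

We use the following fact. If $w$ is a product of monotone functions with values in $[0,1]$, and $N$ is right-continuous and of bounded variation, then

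$$
\Big|\int_{(0,t]}w\,dN\Big|\le2\sup_{u\le t}|N(u)|. \tag{S1}
$$

To see this, write each factor as an average of the indicators of its upper level sets. Then $w$ is an average of indicators of intervals.

**Lemma 1.** *Suppose that $\mu$ has $H(\tau)\ge1/M$. Then $\|\Phi(\mu')-\Phi(\mu)\|\le C\|\mu'-\mu\|$ for every $\mu'$. If $\widehat\mu$ is the empirical law of $m$ independent draws from $\mu$, then*

$$
\Pr\{\|\Phi(\widehat\mu)-\Phi(\mu)\|>x\}\le6e^{-mx^2/C},\qquad \|\mathbb E\Phi(\widehat\mu)-\Phi(\mu)\|\le Ce^{-m/M}.
$$

*Proof.* On $[0,\tau)$ we have $S\ge1/M$ and $\Lambda\le M$. Fix $t<\tau$, and for $u\le t$ put $r(u)=\{F_e(t)-F_e(u)\}/S(u)\in[0,1]$. The product rule applied to $Sr$ gives $dr=-d\Lambda_e+r\,d\Lambda$. Integrating the differential of $F'_e+S'r$ gives the Duhamel identity

$$
F_e'(t)-F_e(t)=\int_{(0,t]}S'(u-)\big\{d(\Lambda_e'-\Lambda_e)(u)-r(u)\,d(\Lambda'-\Lambda)(u)\big\}. \tag{S2}
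$$

Since $\Phi$ is bounded, for the first claim we may assume $\|\mu'-\mu\|\le1/(2M)$. Then $H'\ge1/(2M)$ on $[0,\tau]$. Write

$$
\Lambda_e'-\Lambda_e=\int\frac{d(N_e'-N_e)}{H'}+\int\Big(\frac1{H'}-\frac1H\Big)dN_e .
$$

By (S1), this is uniformly at most $C\|\mu'-\mu\|$. A second use of (S1), in (S2), bounds $|F_e'-F_e|$ by $C\|\mu'-\mu\|$. As $S=1-F_1-F_2$, the first claim follows.

The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2mx^2}$. Applying it to $H$, $N_1$ and $N_2$ gives the tail bound.

Finally, $\widehat\Lambda_e-\int\mathbf 1\{\widehat H>0\}\,d\Lambda_e$ is a mean-zero martingale (Andersen et al., 1993, Section IV.1). For $\mu'=\widehat\mu$, the integrands in (S2) are predictable and bounded by one. Therefore

$$
|\mathbb E\widehat F_e(t)-F_e(t)|\le2M\Pr\{\widehat H(\tau)=0\}\le2Me^{-m/M}. \qquad\square
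$$

Extend each fold used for trees to an infinite i.i.d. sequence, and let the trees draw their $m_l$ patients from that sequence. By Assumption 2, the expected count of a cube and arm in the original fold is at least $nh_l^p/C\ge\log^3n/C$. Chernoff's bound and a union bound show that the extension changes any tree with probability at most $n^{-2}$. All our losses are bounded, so we work with the extended trees from now on.

For a given fold and level, the estimates in different cubes are then independent. The estimate for cube $c$ and arm $a$ is based on $m_l$ independent draws from $\mu_{c,a}$, the law of $(X,J)$ given $Z\in c$ and $A=a$.

**Lemma 2.** *Let $\omega(z,z')=\max_{a,e}\sup_{t<\tau}|F_e(t\mid a,z)-F_e(t\mid a,z')|$. Under Assumptions 1–2, for $z$ in a cube $c$ of level $l$,*

$$
\|\Phi(\mu_{c,a})-\phi(a,z)\|\le Ch_l^{-p}\int_c\omega(z,z')\,dz'. \tag{S3}
$$

*If Assumption 3 also holds, then for all $z$ and $l_-\le l\le l_+$,*

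$$
|\mathbb E\widehat\phi_l(z)-\phi(z)|\le Ch_l^s,\qquad \mathbb E|\widehat\phi_l(z)-\phi(z)|^2\lesssim\frac1{nh_l^p}, \tag{S4}
$$

*and the event $\mathcal E=\{\sup_z|\widetilde\phi(z)-\phi(z)|\le\bar r_n\}$ has probability at least $1-n^{-2}$.*

*Proof.* Let $G(t\mid z')$ be the probability, given $A=a$ and $Z=z'$, that the censoring time is at least $t$. The functions $H$ and $N_e$ of $\mu_{c,a}$ are averages of

$$
S(t-\mid a,z')G(t\mid z')\qquad\text{and}\qquad\int_{(0,t]}G(u\mid z')\,dF_e(u\mid a,z')
$$

over $z'\in c$, with a density at most $M^3h_l^{-p}$.

Define $\mu^*$ by replacing $z'$ with $z$ in $S$ and $F_e$ while leaving $G$ unchanged. Under $\mu^*$, failures follow the law at $(a,z)$ and censoring is independent. Hence $\Phi(\mu^*)=\phi(a,z)$. By (S1), $\|\mu^*-\mu_{c,a}\|$ is at most twice the average of $\omega(z,z')$. Lemma 1 gives (S3).

Under Assumption 3, the right side of (S3) is at most $Ch_l^s$. Now (S4) follows from Lemma 1, because $m_l\ge\lfloor\log^2n\rfloor$ and $h_l^s\le r_n\le(nh_l^p)^{-1/2}$. The claim about $\mathcal E$ follows from $m_{l_-}\bar r_n^2\ge\log^3n/C$ and a union bound. $\square$

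# B Proof of Theorem 1

By construction, $\widehat d(z)\in\mathcal A(z)$. Hence

$$
\widehat d(z)\ne d_{\rm opt}(z)\quad\Longrightarrow\quad\Gamma(\phi(z))\le\bar r_n+|\widetilde\phi(z)-\phi(z)|. \tag{S5}
$$

*Proof of (a).* By continuity, a jump time of $S(\cdot\mid a,z)$ is also a jump time at some rational $z$. Thus all jumps of the curves $F_e(\cdot\mid a,z)$ on $[0,\tau)$ lie in one countable set. Bounded monotone functions with jumps in a fixed countable set form a separable set in the supremum norm. The maps $z\mapsto F_e(\cdot\mid a,z)$ can therefore be approximated in $L_1$ by dyadic step functions.

It follows that the integral over $z$ of the right side of (S3) tends to zero as $l\to\infty$. With Lemma 1, this gives $\mathbb E\int|\widetilde\phi-\phi|\,dP_Z\to0$. Since $\Gamma(\phi(Z))>0$, (S5) yields $\mathbb E\,P_Z(\widehat d\ne d_{\rm opt})\to0$. The value error is at most $\sqrt2\tau P_Z(\widehat d\ne d_{\rm opt})$. $\square$

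*Proof of (b).* The second bound follows from (S5), Lemma 2 and Assumption 4. For the first, write $v=\mathbb V(d_{\rm opt})$.

*Step 1: adaptation.* The polynomial $\Pi$ is bounded on the unit ball, so its coefficients are bounded. Truncating it shows that Assumption 5 holds for every smaller $\nu$, with a larger constant. Theorem 3 thus applies at every grid point $\nu_i\le\nu$.

By Markov's inequality, a single run misses $v$ by more than $n^{-\kappa(\nu_i)+2\epsilon_0}$ with probability at most $Cn^{-\epsilon_0}$. The median misses only if more than $1/\epsilon_0$ independent runs do. So, with probability at least $1-C/n$, $v\in\mathcal B_i$ for all $\nu_i\le\nu$. On that event $\widehat v$ also lies in all these sets. By the choice of grid,

$$
\mathbb E\|\widehat v-v\|\le Cn^{-\kappa(\nu)+\epsilon}. \tag{S6}
$$

*Step 2: a good candidate exists.* Condition on the pilot of Algorithm 2, and suppose that $\mathcal E$ holds. Extend the value to randomized regimes by $\mathbb V(\theta)=\int\sum_a\theta_a(z)\phi(a,z)\,dP_Z$.

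Let $\mathcal U$ be the union of the pilot cubes on which $\mathcal A(z)$ has more than one element. On $\mathcal U$ we have $\Gamma(\phi)\le2\bar r_n$, so $P_Z(\mathcal U)\le2M\bar r_n$. Moreover, $d_{\rm opt}(z)\in\mathcal A(z)$ everywhere.

On a pilot cube $c$, put $\theta_a^*=P_Z(d_{\rm opt}=a\mid c)$. This is an admissible $\theta$. The function $\theta_a^*-\mathbf 1\{d_{\rm opt}=a\}$ vanishes off $\mathcal U$ and has $P_Z$-integral zero on each pilot cube. We may therefore subtract the pilot, which is constant on these cubes:

$$
\|\mathbb V(\theta^*)-v\|=\Big\|\sum_a\int_{\mathcal U}\big(\theta_a^*-\mathbf 1\{d_{\rm opt}=a\}\big)\{\phi(a,\cdot)-\widetilde\phi(a,\cdot)\}\,dP_Z\Big\|\lesssim r_n^2 .
$$

*Step 3: uniform evaluation.* The first term of (3) estimates $\mathbb V(d_0)$. By (S4), its bias is $\lesssim n^{-s/p}$. Its variance is $\lesssim1/n$, because the finest cubes carry independent bounded estimates and each has probability $\lesssim1/n$.

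The second term of (3) estimates $\mathbb V(\theta)-\mathbb V(d_0)$, and both integrands vanish off $\mathcal U$. Uniformly in $\theta$, its error is at most

$$
C\bar r_nP_Z(\mathcal U)+C\sum_{c\subset\mathcal U}|\mathbb P'(c)-P_Z(c)| .
$$

For a pilot cube, $\mathbb E|\mathbb P'(c)-P_Z(c)|\le C\{P_Z(c)/n\}^{1/2}\le Cr_nP_Z(c)$. Hence

$$
\mathbb E\sup_\theta\|\widehat{\mathbb V}(\theta)-\mathbb V(\theta)\|\lesssim n^{-s/p}+n^{-1/2}+r_n^2 .
$$

*Step 4: conclusion.* The definition of $\widehat\theta$ gives

$$
\|\mathbb V(\widehat\theta)-v\|\le\|\mathbb V(\theta^*)-v\|+2\sup_\theta\|\widehat{\mathbb V}(\theta)-\mathbb V(\theta)\|+2\|\widehat v-v\| .
$$

Given the data, $\mathbb V(\widehat d)$ has mean $\mathbb V(\widehat\theta)$ and variance $\lesssim1/n$, since the draws are independent. Finally, $r_n^2=n^{-2/(2+q)}$ and $2/(2+q)\ge\min(1/2,1/q)\ge\kappa$. Combining these bounds with (S6) and $\Pr(\mathcal E^c)\le n^{-2}$ proves (b). $\square$

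# C Proof of Theorem 2

We perturb a linear decision function by many small random bumps. On their own, these could violate Assumption 5. We therefore deform the function on a second region so that its overall distribution is smooth, and we show that this deformation reveals little.

*Step 1: a family of laws.* Let $Z$ be uniform, with no censoring. Label the arms $0,\dots,K-1$. Arm 1 is assigned with probability $\pi(z)\in[1/4,3/4]$, and the other arms share the remainder equally. Except in Step 6, $\pi=1/2$.

Put $t_0=(1-\alpha_\phi)\tau/4$. A patient fails with some probability $w$ at a time uniform on $(0,2t_0)$, and otherwise survives beyond $\tau$. Thus $\phi_1=\tau-w(\tau-t_0)$ can take any value in $(t_0,\tau)$.

In arm 0, let $w=1/4$, with failures from cause 1. Its outcomes $(\varphi_1,\varphi_2)$ satisfy $3t_0<(1-\alpha_\phi)\varphi_1<4t_0$ and $\varphi_2>0$. In the other arms, failures are from cause 2, and

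$$
\phi_1(1,z)=(1-\alpha_\phi)\varphi_1+\eta f(z),\qquad\phi_1(a,z)=2t_0\quad(a\ge2).
$$

Here $|f|\le1$ and $\eta=\min(t_0,\alpha_\phi\varphi_1/2)$. There are a linear form $\ell$ and a constant $u_0\in(0,1]$ such that, for $|u|\le u_0$,

$$
|\ell(u)|\le1/4,\qquad R(\phi(z)+u)=\mathbf 1\{f(z)\ge\ell(u)\}. \tag{S7}
$$

Failure probabilities stay away from 0 and 1. Hence two laws with the same $\pi$ have $n$-sample Kullback–Leibler divergence at most $Cn\int(f-f')^2$.

Under every law in this family, $\mathbb V_2(d)=\varphi_2\,{\rm Leb}\{d=0\}$. So $\mathbb V_2(\widehat d)$ is a statistic, and its target is $\mathbb V_2(d_{\rm opt})=\varphi_2\Pr\{f(Z)<0\}$.

*Step 2: bumps and priors.* Let $1/h$ be a large even integer, and let $\delta=h^s\le b\le1/40$. Note that $h^p=\delta^q\le\delta$. On $[0,1]^p$ put

$$
L(x)=x_1+hx_2+\dots+h^{p-1}x_p,\qquad f_0=L-1/2 .
$$

Let $U$ be uniform on the cube, and let $\mathsf F_0$ be the distribution function of $f_0(U)$. Its density is at most one, and equals one on $[-1/4,1/4]$.

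Partition the cube into cells $c$ of side $h$, with lower corners $x_c$. The numbers $v_c=f_0(x_c)$ run exactly once through a lattice of spacing $h^p$ in $[-1/2,1/2)$. Call $c$ *active* if $|v_c|\le b$. Let $\psi(y)=\min_i\min(y_i,1-y_i)$. Given amplitudes $\xi_c\in[2,3]$, define

$$
f_\xi(x)=f_0(x)+\delta\xi_c\,\psi\{(x-x_c)/h\}
$$

on active cells, and $f_\xi=f_0$ elsewhere.

For a scalar $\xi\in[0,3]$, put $Y_\xi=h^{1-s}L(U)+\xi\psi(U)\in[0,4]$ and $\gamma_\xi(y)=\Pr(Y_\xi\le y)-\Pr(Y_0\le y)$. The distribution function of $f_\xi(U)$ is $\mathsf F_0+\Psi_\xi$, where

$$
\Psi_\xi(v)=h^p\sum_{c\ {\rm active}}\gamma_{\xi_c}\{(v-v_c)/\delta\}.
$$

This function is supported in $[-5b,5b]$, and at most $5\delta h^{-p}$ cells contribute at any $v$.

For $\xi\ge2$, $Y_\xi$ is affine on each of the $2p$ pieces of $\psi$, with some partial derivative of magnitude at least one. Its density is thus at most $2p$. The active cells therefore contribute a density of at most $10p$ after the perturbation, and at most one before it. Hence $\Psi_\xi$ is $10p$-Lipschitz.

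Fix $j\ge1$ and laws $\rho_0,\rho_1$ on $[2,3]$ whose moments agree below order $j$ and differ at order $j$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi^{(j-1)}(0)\ne0$. Under prior $\iota\in\{0,1\}$, let the amplitudes be independent, with

$$
\xi_c\sim\rho_0+\iota\chi(v_c/b)(\rho_1-\rho_0).
$$

Write $\mathbb E_\iota$ for expectation under this prior. Put $\bar\gamma=\int\gamma_\xi\,d(\rho_1-\rho_0)(\xi)$ and

$$
\Delta(v)=\delta\int\chi\{(v-\delta y)/b\}\,\bar\gamma(y)\,dy .
$$

Then $\Delta$ is also supported in $[-5b,5b]$. The difference $\mathbb E_1\Psi_\xi(v)-\mathbb E_0\Psi_\xi(v)$ is a Riemann sum for $\Delta(v)$, with spacing $h^p$ and an integrand of total variation at most $C$. Therefore

$$
|\mathbb E_1\Psi_\xi-\mathbb E_0\Psi_\xi-\Delta|\le Ch^p. \tag{S8}
$$

Integration by parts gives

$$
\int y^i\bar\gamma(y)\,dy=-\frac1{i+1}\int\mathbb EY_\xi^{i+1}\,d(\rho_1-\rho_0)(\xi).
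$$

This is zero for $i<j-1$. For $i=j-1$ it equals $-j^{-1}\mathbb E\psi(U)^j\int\xi^j\,d(\rho_1-\rho_0)$, a nonzero number that does not depend on $h$. Taylor expansion of $\chi$ and its derivatives now gives

$$
|\Delta^{(i)}|\le C_i\,\delta^jb^{1-j-i},\qquad|\Delta(0)|\ge\delta^jb^{1-j}/C, \tag{S9}
$$

the second when $\delta/b$ is small enough. In Steps 5 and 6 we will have

$$
|\Delta^{(i)}|\le b^{1+\nu-i}\qquad(0\le i\le\lceil\nu\rceil+1). \tag{S10}
$$

*Step 3: compensation.* Let $\lambda=1/(24p)$, and define $Q$ by

$$
Q^{-1}(v)=v+\frac\lambda{1-\lambda}\{\iota\Delta(v)-\Psi_\xi(v)\}.
$$

By (S10) and the Lipschitz bound on $\Psi_\xi$, the slopes of $Q^{-1}$ lie in $[1/2,3/2]$. It is the identity outside $[-1/4,1/4]$. Set

$$
f(z)=\begin{cases}f_\xi\big(1-z_1/\lambda,\,z_2,\dots,z_p\big),&z_1\le\lambda,\\[2pt] Q\circ f_0\big((z_1-\lambda)/(1-\lambda),\,z_2,\dots,z_p\big),&z_1\ge\lambda.\end{cases}
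$$

The two formulas agree at $z_1=\lambda$. Since $\mathsf F_0$ has slope one on $[-1/4,1/4]$, the distribution function of $f(Z)$ is

$$
\mathsf F=\lambda(\mathsf F_0+\Psi_\xi)+(1-\lambda)\,\mathsf F_0\circ Q^{-1}=\mathsf F_0+\lambda\iota\Delta, \tag{S11}
$$

whatever the amplitudes are.

We check that these laws belong to the class. Assumptions 1–2 are immediate. The bumps have height at most $2h^s$ and slope at most $3h^{s-1}$, which gives Assumption 3. The density of $\mathsf F$ is at most 2, so (S7) gives Assumption 4.

For Assumption 5, put $i=\lceil\nu\rceil$. By (S10),

$$
|\Delta^{(i)}(v)-\Delta^{(i)}(0)|\le\min(2b^{1+\nu-i},\,b^{\nu-i}|v|)\le2|v|^{1+\nu-i}.
$$

So on $[-1/4,1/4]$, $\mathsf F$ is a polynomial with bounded coefficients plus $O(|v|^{1+\nu})$. By (S7), $\mathbb W(u)-\mathbb W(0)$ is the integral from $0$ to $\ell(u)$ of a fixed affine function against $d\mathsf F$. Integration by parts gives Assumption 5 for $|u|\le u_0$, and boundedness extends it to $|u|\le1$.

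The resulting constant $M_0$ does not depend on $j$, $h$, $b$ or the priors. By (S11), $\mathbb V_2(d_{\rm opt})$ is constant under each prior, and the two constants differ by $\varphi_2\lambda|\Delta(0)|$. If the two mixture laws of the data are within total variation distance $1/2$, the maximal risk of any estimator is therefore at least

$$
\varphi_2\lambda|\Delta(0)|/4. \tag{S12}
$$

*Step 4: the compensation is nearly invisible.* Define two auxiliary mixtures by replacing $Q$ with the fixed map $\bar Q$, where

$$
\bar Q^{-1}(v)=v-\frac\lambda{1-\lambda}\mathbb E_0\Psi_\xi(v).
$$

Under either prior, ${\rm Var}\,\Psi_\xi(v)\le5\delta h^p$. With (S8), this gives $\mathbb E_\iota\int(Q^{-1}-\bar Q^{-1})^2\le Cb\delta h^p$.

At $w=\bar Q^{-1}(v)$ we have $|Q(w)-\bar Q(w)|\le2|\bar Q^{-1}(v)-Q^{-1}(v)|$. Changing variables, $\mathbb E_\iota\int(Q-\bar Q)^2\le Cb\delta h^p$. By convexity and Pinsker's inequality, each mixture is within total variation distance

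$$
C(nb\delta^{q+1})^{1/2} \tag{S13}
$$

of its auxiliary version. The two auxiliary mixtures differ only through the active cells, which are conditionally independent given the covariates.

*Step 5: the exponent $(1+\nu)/D$.* It suffices to treat each fixed $j$ with $D_j\ge D_1$. On the points $2+i/j$, $0\le i\le j$, put weights $2^{1-j}\binom ji$, separately for even and for odd $i$. Mix each of these two laws equally with the point mass at 2. This gives $\rho_0,\rho_1$ as in Step 2.

Take $b=n^{-1/D_j}$, and choose $h$ so that

$$
\tfrac12\beta b^{1+\nu/j}\le\delta\le\beta b^{1+\nu/j}
$$

for a small constant $\beta$. Then (S9) implies (S10) and $|\Delta(0)|\ge b^{1+\nu}/C$.

From (4),

$$
D_j-D_1=\Big(1-\frac1j\Big)\Big(q-1-2\nu+\frac{\nu q}j\Big),\qquad
1+(q+1)\Big(1+\frac\nu j\Big)-D_j=\frac1j\Big(q-1-\nu+\frac{\nu q}j\Big).
$$

The second quantity is nonnegative. For $j=1$ this holds because $q\ge1$, and for $j\ge2$ it follows from the first identity. Hence $nb\delta^{q+1}\le\beta$, and (S13) is at most $C\beta^{1/2}$.

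To compare the auxiliary mixtures, condition on all covariates and treatments. Consider an active cell with $N$ patients in arm 1. Relative to amplitude 2, its likelihood ratio is $\prod_{i\le N}\{1+(\xi-2)\zeta_i\}$, where the $\zeta_i$ are independent and centered, with variance at most $C\delta^2$. Its average under prior 0 is at least $1/2$, because of the atom at 2. Products of the $\zeta_i$ over distinct subsets are orthogonal, and the moments of $\xi-2$ agree below order $j$. The chi-square divergence for this cell is thus at most

$$
2\sum_{i\ge j}\binom Ni(C\delta^2)^i .
$$

There are at most $3bh^{-p}$ active cells, and $\mathbb E\binom Ni\le(nh^p)^i/i!$. By the definition of $D_j$,

$$
bh^{-p}(nh^p\delta^2)^j=n^jb\,\delta^{2j+q(j-1)}\le\beta^2(nb^{D_j})^j=\beta^2 .
$$

In particular $nh^p\delta^2\le1$, since $bh^{-p}\ge1$. Kullback–Leibler divergence is at most chi-square divergence and is additive over cells. So the divergence between the auxiliary mixtures is at most $C\beta^2$. For small $\beta$, (S12) applies and gives the lower bound $n^{-(1+\nu)/D_j}/C$.

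*Step 6: the exponent $s/p$.* Fix an integer $k$ and distinct points $\pi_0,\dots,\pi_k\in[1/4,3/4]$. Choose real weights with $\sum_i|w_i|=1$ and $\sum_iw_i\pi_i^m=0$ for $1\le m\le k$. Since the Vandermonde matrix is invertible, $\sum_iw_i\ne0$.

Now let $\rho_\iota$ be a joint law for the propensity and the amplitude of an active cell. With probability $|w_i|$, it sets

$$
\pi=\pi_i,\qquad\xi=\tfrac52+\tfrac12(-1)^\iota\,{\rm sign}(w_i).
$$

Form the priors from these joint laws as in Step 2. The means of $\xi$ differ, so Steps 2–4 apply with $j=1$. Take $b=1/40$ and $h^p\asymp n^{-1-2/k}$. Then (S10) holds for large $n$, $|\Delta(0)|\ge\delta/C$, and (S13) tends to zero.

Given the covariates, the likelihood of the treatments and outcomes of at most $k$ patients in a cell is a polynomial of degree at most $k$ in $\pi$ and $\pi(\xi-5/2)$. Monomials that are even in the second variable have the same mean under $\rho_0$ and $\rho_1$. Those that are odd have mean zero under both, by the choice of weights.

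The auxiliary mixtures therefore coincide unless some cell contains more than $k$ patients. That event has probability at most $h^{-p}(nh^p)^{k+1}=O(1/n)$. So (S12) gives the lower bound $n^{-(1+2/k)s/p}/C$.

Taking $k$ large here, and $D_j$ close to $D$ in Step 5, proves the first assertion.

*Step 7: misassignment.* Take $\iota=0$, $b=1/40$, $\pi=1/2$ and amplitudes in $\{2,3\}$. Changing one amplitude changes $f_\xi$ by at most $\delta$ on one cell. It changes $Q^{-1}$ by at most $h^p$ on an interval of length $4\delta$. The divergence between the two sample laws is therefore at most

$$
Cn(h^p\delta^2+h^{2p}\delta)\le2Cnh^{2s+p}.
$$

Choose $h\asymp n^{-1/(2s+p)}$ so that this is at most $1/2$. Their total variation distance is then at most $1/2$.

Within cell $c$, the optimal treatment under the two amplitudes differs on a set of volume $e_c=\lambda h^p(\gamma_2-\gamma_3)(-v_c/\delta)$. Averaging over all amplitude vectors and pairing those that differ only at $c$, as in Assouad's argument, shows that the maximal expected misassigned fraction is at least $\frac14\sum_ce_c$.

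If $p>s$, the Riemann sum bound gives $\sum_ce_c=\lambda\delta\,\mathbb E\psi(U)+O(h^p)\ge\delta/C$. If $p=s=1$, the cell with $v_c=-h$ alone contributes $\lambda h(1/3-1/4)$. Since $\delta\asymp n^{-s/(2s+p)}$, the second assertion follows. $\square$

# D Proof of Theorem 3

Projection onto $[0,\tau]^2$ cannot increase the error and keeps it bounded. It is therefore enough to analyze (2) conditionally on a pilot in $\mathcal E$. Since $D\ge2+q$, we have $\bar r_n/b\lesssim n^{-\epsilon_1}$.

*Step 1: smoothing.* By Fubini's theorem, $\int g_b(\phi)\,dP_Z=\int\mathbb W(bu)\mathcal K(u)\,du$. The moment conditions give $\int\Pi(bu)\mathcal K(u)\,du=\Pi(0)=\mathbb V(d_{\rm opt})$. By Assumption 5,

$$
\Big\|\int g_b(\phi)\,dP_Z-\mathbb V(d_{\rm opt})\Big\|\le Cb^{1+\nu}. \tag{S14}
$$

On $[0,\tau]^{2K}$ we have $\|\nabla^jg_b\|\le Cb^{-j}$ for $j\le k+1$. Near a point $x$ with $\Gamma(x)>b$, the map $g_b$ is the coordinate projection onto arm $R(x)$. Also, $\Gamma(\widetilde\phi)\le b$ implies $\Gamma(\phi)\le2b$. By Assumption 4, the functions $w_j=\|\nabla^jg_b(\widetilde\phi)\|$ therefore satisfy

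$$
\int w_j\,dP_Z\le Cb^{1-j},\qquad\int w_j^2\,dP_Z\le Cb^{1-2j}\qquad(1\le j\le k). \tag{S15}
$$

*Step 2: bias.* Expand $g_b(\phi)$ about $\widetilde\phi$ to order $k$. The remainder is at most $C(\bar r_n/b)^{k+1}\lesssim1/n$.

Put $U_l=\mathbb E\widehat U_l^{(i)}$. By (S4) and the definition of $\mathcal E$,

$$
|U_l|\lesssim h_l^s,\qquad\Big|\sum_lU_l-(\phi-\widetilde\phi)\Big|=|\mathbb E\widehat\phi_{l_+}-\phi|\lesssim n^{-s/p}.
$$

In the Taylor term of order $j$, replace $\phi-\widetilde\phi$ by $\sum_lU_l$. By (S15), this changes its integral by $\lesssim b^{1-j}\bar r_n^{\,j-1}n^{-s/p}\le n^{-s/p}$.

Now expand that term over tuples of levels. Because the folds are independent, the tuples in $I_j$ give exactly the mean of the corresponding part of (2). A tuple outside $I_j$ contributes $\lesssim b^{1-j}\prod_ih_{l_i}^s\le b^{1+\nu}$, and there are $O(\log^jn)$ tuples. With (S14), the bias of (2) is

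$$
\lesssim b^{1+\nu}+n^{-s/p}+n^{-1}.
$$

*Step 3: variance.* The term of order zero has variance at most $C/n$. Each $\widehat U_l^{(i)}$ is a signed sum of at most two functions $\widehat\phi_{l'}^{(i)}-\widetilde\phi$ with $l'\in\{l-1,l\}$. Lowering a level keeps a tuple in $I_j$. In coordinates, the rest of (2) is therefore a sum of $O(\log^kn)$ terms of the form

$$
T=\mathbb P'\Big[w\prod_{i=1}^jY_i\Big].
$$

Here $|w|\le Cw_j$, $Y_i$ is a coordinate of $\widehat\phi^{(i)}_{l_i}-\widetilde\phi$, and $(l_1,\dots,l_j)\in I_j$. Relabel the folds so that $l_1\le\dots\le l_j$. Put $\sigma_i^2=1/(nh_{l_i}^p)$, so that $r_n\le\sigma_i\le1$. By Lemma 2, uniformly in $z$,

$$
|\mathbb EY_i|\lesssim r_n,\qquad\mathbb EY_i^2\lesssim\sigma_i^2 .
$$

Reveal the folds from coarsest to finest, and reveal $\mathbb P'$ last. The variance of $T$ is the sum of the second moments of the resulting martingale increments. The $i$th increment, for $i\le j$, is

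$$
\int\Theta_i\,(Y_i-\mathbb EY_i)\,dP_Z,\qquad\Theta_i=w\prod_{i'<i}Y_{i'}\prod_{i'>i}\mathbb EY_{i'} .
$$

The function $Y_i-\mathbb EY_i$ is constant on the cubes of level $l_i$. Its values on different cubes are independent of each other and of $\Theta_i$. By the Cauchy–Schwarz inequality and (S15), the second moment of the increment is

$$
\lesssim\sigma_i^2\,\mathbb E\sum_c\Big(\int_c\Theta_i\,dP_Z\Big)^2\le\frac Mn\,\mathbb E\int\Theta_i^2\,dP_Z\lesssim\frac{b^{1-2j}}n\,r_n^{2(j-i)}\prod_{i'<i}\sigma_{i'}^2\le\frac{b^{1-2j}}n\prod_{i'<j}\sigma_{i'}^2 .
$$

The last increment has second moment at most $(C/n)\int w^2\prod_{i\le j}\mathbb EY_i^2\,dP_Z$. It obeys the same bound because $\sigma_j\le1$. In particular, the noise at the finest level of the tuple does not enter the bound.

Since $h_{l_j}$ is the smallest side and the tuple lies in $I_j$,

$$
\prod_{i<j}h_{l_i}^s\ge\Big(\prod_{i\le j}h_{l_i}^s\Big)^{(j-1)/j}\ge b^{(j+\nu)(j-1)/j}.
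$$

Using $jD_j=1+2j+2\nu+q(j+\nu)(j-1)/j$ and $nb^{D_j}\ge1$, we obtain

$$
{\rm Var}\,T\lesssim n^{-j}\,b^{\,1-2j-q(j+\nu)(j-1)/j}=b^{2+2\nu}\,(nb^{D_j})^{-j}\le b^{2+2\nu}.
$$

Combining the bias and the variance,

$$
\mathbb E\|\widehat v_\nu-\mathbb V(d_{\rm opt})\|\lesssim b^{1+\nu}+n^{-s/p}+n^{-1/2}\lesssim n^{-\kappa+(1+\nu)\epsilon_1}.
$$

As $\epsilon_0>(1+\nu)\epsilon_1$, the logarithmic factors are absorbed. $\square$
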